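# Hearing the Clusters of a Graph over a Broadcast Channel: The Optimal Gap Exponent Is 2/5

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized systems, Graph theory, Spectral clustering, Communication complexity

**Abstract.** We determine how long a network needs to reproduce spectral bisection when each of its $N$ nodes can broadcast $O(\log N)$ bits to all others per round. Let the edge weights be polynomially bounded integers, and let $\delta$ be a known lower bound on the relative gap $(\lambda_3-\lambda_2)/\lambda_3$ of the normalized Laplacian. Standard acceleration gives about $\delta^{-1/2}$ rounds. We prove that the worst-case answer is $\min\{N,\delta^{-2/5}\}$, up to a factor $N^{o(1)}$. The algorithm evolves a damped wave whose mass matrix is built from a sparsifier of the graph. The lower bound holds for infinitely many $N$, for every randomized algorithm, and on graphs with constant relaxation time. Both bounds carry over to nearest-neighbor communication on graphs of edge connectivity at least $N/3$.

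## 1 Introduction

Sahai, Speranzon and Banaszuk [1] showed that a network can compute its own spectral partition by running a wave equation. Each node exchanges one scalar per step and reads its eigenvector entries from a Fourier transform of its own history. This replaces the mixing time in random walk methods [2] by its square root.

Their analysis leaves one cost inside the constant: the second eigenvector must be separated from the third. When $\lambda_2$ and $\lambda_3$ are close, this cost dominates. Polynomial filtering reduces it to the inverse square root of the gap, which is optimal for algorithms that access a general symmetric matrix only through matrix–vector products [3]. Nodes, however, know their own edge weights and may send any function of them. This paper determines what that freedom is worth.

### 1.1 Spectral clustering

Let $W$ be the weight matrix of a connected, undirected, loopless graph on $N$ nodes, and let $D$ be its degree matrix. The Laplacian $L=I-D^{-1}W$ has eigenvalues $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$. Fix a sufficiently large constant $c$.

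The problem $\mathrm{Cut}(N,\delta)$, for $0<\delta\le1/8$, is the following. The weights are integers at most $N^c$, and it is promised that $\lambda_3-\lambda_2\ge\delta\lambda_3$. Each node knows $N$, $\delta$ and its incident weights, and must output a sign. With probability at least $0.9$, there must be an eigenvector $v$ for $\lambda_2$ such that every node $i$ with $|v_i|\ge N^{-c}\|v\|_\infty$ outputs the sign of $v_i$.

In the *broadcast model* (the broadcast congested clique), each node sends one $O(\log N)$-bit message per round and all nodes hear it. In the *nearest-neighbor model* (CONGEST), each edge carries $O(\log N)$ bits per round. Only communication is counted, and $\tilde O$ hides powers of $\log N$.

### 1.2 The exponent 2/5

**Theorem 1.1.** *In the broadcast model:*

*(a) $\mathrm{Cut}(N,\delta)$ can be solved in $\tilde O(\min\{N,\delta^{-2/5}\})$ rounds.*

*(b) There are a constant $K$ and infinitely many $N$ such that, for every $\delta\le 1/8$, every randomized algorithm for $\mathrm{Cut}(N,\delta)$ needs at least*
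$$\big\lfloor \min\{N,\delta^{-2/5}\}\,\exp(-K\log^{2/3}N)\big\rfloor$$
*rounds in the worst case, even on graphs with $\lambda_2\ge1/2$.*

*Both statements also hold in the nearest-neighbor model for graphs whose unweighted edge connectivity is at least $N/3$.*

The exponent comes from nonnegativity of the weights. A $d\times d$ matrix with random signs and unit absolute row sums has norm only about $d^{-1/2}$. Information that costs $d$ numbers per node therefore affects the spectrum only on the scale $d^{-1/2}$. Iteration costs $d$ steps when the gap is a fraction $d^{-2}$ of that scale, which suggests $\delta=d^{-5/2}$.

Section 2 reviews earlier work. Section 3 gives the algorithm. Section 4 proves a communication lower bound for a random matrix problem, and Section 5 places many copies of that problem at the second eigenvalue of one graph. Section 6 concludes.

## 2 From waves to preconditioned waves: Related work

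The method of [1] has been developed through Hamiltonian dynamics [4] and dynamic mode decomposition [5]. Distributed estimation of $\lambda_2$ with short messages is studied in [6]. These methods are based on repeated multiplication by a graph matrix.

A second approach communicates a spectral sparsifier [7]. Used alone, it costs about $\delta^{-2}$ numbers per node to resolve a relative gap $\delta$. Forster and de Vos [8] solve Laplacian systems in $\tilde O(1)$ broadcast rounds. Combined with inverse iteration [9] and Lanczos acceleration, their solver gives $\tilde O(\delta^{-1/2})$ rounds. This is the best earlier dependence on $\delta$ that we know.

Our algorithm combines known ingredients. It uses the shift-and-invert scheme of [10] and preconditions the shifted systems by an approximation of the matrix, as Garber, Shamir and Srebro [11] do for principal components of sampled data.

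Most of the work is in the lower bound. The multi-round bounds of Arjevani and Shamir [12] restrict the form of the algorithm, and the bounds of Dagan, Kur and Shamir [13] for null vectors are one-way. Unrestricted protocols have been studied for exact singularity over finite fields [14] and over the integers [15]. We need quantitative control of the least singular value.

Two ideas in Section 4 come from earlier work. Eliminating queried directions from a Gaussian matrix leaves a smaller matrix of the same kind, as in [3]. Revealing the few directions about which too much is known resembles density restoration in lifting theorems [16].

## 3 Preconditioned wave based computation

Let $M=D^{-1/2}(D-W)D^{-1/2}$, restricted to the orthogonal complement of $D^{1/2}\mathbf 1$. Its least eigenvalue is $\lambda=\lambda_2$.

Forster and de Vos [8, Theorem 1.2 and Section 3.3] compute a $(1\pm\epsilon)$ spectral sparsifier and make it known to all nodes in $\tilde O(\epsilon^{-2})$ broadcast rounds, with high probability. After exchanging degrees and rescaling, all nodes therefore know a matrix $\tilde M$ with
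$$M\preceq\tilde M\preceq(1+\epsilon)M .$$
Put
$$\epsilon=\tfrac14\delta^{1/5},\quad \tilde\lambda=\lambda_{\min}(\tilde M),\quad \sigma_0=(1-2\epsilon)\tilde\lambda,\quad P=\tilde M-\sigma_0I .$$
Note that $\epsilon\ge\delta$. With $\kappa=26\epsilon/\delta$ and $\beta=(1-\kappa^{-1/2})^2$, consider
$$P\big[u(t+1)-u(t)-\beta(u(t)-u(t-1))\big]=f-(M-\sigma I)u(t), \tag{1}$$
started from $u(0)=u(-1)=0$. This is a damped, forced wave equation with mass matrix $P$. All nodes store $u(t)$. A step requires only that node $i$ broadcast the scalar $(Mu(t))_i$.

**Algorithm 3.1** (at every node)

1. Obtain $\tilde M$ and a common random starting vector. Set $\sigma\leftarrow\sigma_0$.
2. Run $O(\log N)$ power iterations of $(M-\sigma I)^{-1}$, applying the inverse through (1). Rescale the Rayleigh quotient to obtain $h$ with $\lambda-\sigma\le h\le2(\lambda-\sigma)$.
3. If $h>\delta\tilde\lambda/2$, set $\sigma\leftarrow\sigma+h/4$ and return to step 2.
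4. Output the sign of this node's entry in the last iterate.

**Proposition 3.2.** *Let $\delta\ge N^{-5/2}$ and $\sigma_0\le\sigma\le(1-\delta/8)\lambda$. Then (1) computes $(M-\sigma I)^{-1}f$ to any fixed inverse polynomial relative accuracy in $\tilde O(\sqrt{\epsilon/\delta})$ rounds.*

**Proof.** We have $(1-2\epsilon)\lambda\le\sigma_0\le(1-\epsilon)\lambda$ and $M-\sigma I\succeq(\delta\lambda/8)I$. Hence
$$M-\sigma I\preceq P\preceq(1+\epsilon)(M-\sigma I)+3\epsilon\lambda I\preceq\kappa(M-\sigma I).$$
So $P^{-1}(M-\sigma I)$ is self-adjoint in the inner product defined by $P$, with eigenvalues $x\in[1/\kappa,1]$.

In each mode, the error in (1) has characteristic polynomial $z^2-(1+\beta-x)z+\beta$. Since $(1-\sqrt\beta)^2\le x\le(1+\sqrt\beta)^2$, both roots have modulus $\sqrt\beta$. The impulse response is thus at most $(t+1)\beta^{t/2}$, and its sum is at most $\kappa$.

It follows that $O(\sqrt\kappa\log N)$ steps suffice and that rounding errors grow by a factor $O(\kappa)$ in this norm. Both $P$ and $P^{-1}$ have polynomially bounded norms, so $O(\log N)$ bits per scalar are enough. ∎

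**Proof of Theorem 1.1(a).** If $\delta<N^{-5/2}$, broadcast the whole graph in $O(N)$ rounds. Otherwise run Algorithm 3.1.

With high probability the starting vector has inverse polynomial overlap with the desired eigenvector. Then $O(\log N)$ power iterations estimate $1/(\lambda-\sigma)$ within ten percent, which gives $h$. The errors of the individual solves accumulate only additively, because $(\lambda-\sigma)(M-\sigma I)^{-1}$ has norm one.

Each update multiplies $\lambda-\sigma$ by a factor in $[1/2,3/4]$, and occurs only when $\lambda-\sigma>\delta\lambda/4$. So Proposition 3.2 always applies, and there are $O(\log N)$ updates.

At termination, $\lambda-\sigma\le\delta\lambda\le\lambda_3-\lambda$. Each power iteration then halves every other component relative to the desired one, and the result has any required inverse polynomial accuracy. Multiplication by $D^{-1/2}$ preserves signs. The number of rounds is
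$$\tilde O\big(\epsilon^{-2}+\sqrt{\epsilon/\delta}\big)=\tilde O(\delta^{-2/5}).$$

Finally, in a simple graph of edge connectivity $k$, any $N$ messages can be delivered to all nodes in $O((N/k)\log N)$ nearest-neighbor rounds with high probability [17]. This simulates one broadcast round. ∎

**Remark 3.3.** For general edge connectivity $k$, the same simulation gives $\tilde O((N/k)\delta^{-2/5})$ nearest-neighbor rounds.

## 4 Performance analysis: A bound for all protocols

Below, $K$ denotes absolute constants that may change from line to line, and $s_{\min}$ is the least singular value.

Write $\mathsf D(U)$ for the relative entropy of a random matrix $U$ with respect to a matrix of independent standard Gaussians. Write $\mathsf D(U\mid\mathcal F)$ for that of its conditional law, which is a random variable. For subspaces $F$ and $E$, the block of $U$ with rows in $F$ and columns in $E$, in orthonormal bases, is $U[F,E]$. The block with all columns is $U[F]$. The orthogonal projection onto $F$ is $P_F$, and $\ominus$ denotes relative orthogonal complement.

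**Theorem 4.1.** *There is a constant $K$ such that the following holds for all large $d$. If $X,Y$ are independent $d\times d$ random matrices with $\mathsf D(X)+\mathsf D(Y)\le d^2e^{-K\sqrt{\log d}}$, then*
$$\mathbb P\big(s_{\min}(X+Y)\le\eta\big)\ge\eta\,e^{-K\sqrt{\log d}}\qquad(0<\eta<1).$$

The proof repeatedly shrinks the matrices by a large factor while increasing the relative entropy per entry by only a constant factor.

### 4.1 Tools

We use three standard properties of relative entropy.

**(E1) Chain rule.** $\mathsf D(U_1,U_2)=\mathsf D(U_1)+\mathbb E\,\mathsf D(U_2\mid U_1)\ge \mathsf D(U_1)+\mathsf D(U_2)$. Thus revealing or discarding blocks, in directions fixed by what is already known, cannot increase the expected relative entropy of the remainder.

**(E2) Change of measure.** If $\mathbb P$ has relative entropy at most $C$ with respect to $\mathbb P_0$, then $\mathbb E\Phi\le C+\log\mathbb E_0e^\Phi$. In particular, $\mathbb P(G)\le(C+1)/\log(1/\mathbb P_0(G))$.

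**(E3) Gaussian Brascamp–Lieb inequality** [18]. If a random subspace $F$ is independent of $U$ and $\mathbb EP_F\preceq\rho I$, then $\mathbb E\,\mathsf D(U[F]\mid F)\le\rho\,\mathsf D(U)$.

We also use two results on random matrices.

**(R1)** [19] For $j\le m/2$, the $j$-th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $Kj/\sqrt m$, except with probability $Ke^{-j^2/K}$.

**(R2)** Let $n\ge g\ge20$, and let $V\in SO(n)$ have density proportional to $e^{\langle\Theta,V\rangle}$, where $\|\Theta\|\le g/40$. If $\varphi$ is $a$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{5a^2/(2g)}$.

Statement (R2) is the Bakry–Émery criterion with Herbst's argument [20, Section 4.4]. Indeed, $SO(n)$ has Ricci curvature $(n-2)/4$, the Hessian of $\langle\Theta,V\rangle$ is at most $\|\Theta\|$, and the difference is at least $g/5$.

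**Lemma 4.2.** *Let $Z$ be invertible, let $J$ be a subspace of its domain, and let $T\supseteq ZJ$ be a subspace of its range. Put $F=T^\perp$ and $E=\{x\perp J: Zx\perp T\ominus ZJ\}$. Then $\dim E=\dim F$, the block $Z[F,E]$ is invertible, and $s_{\min}(Z)\le s_{\min}(Z[F,E])$.*

**Proof.** The map $x\mapsto P_{(ZJ)^\perp}Zx$ is a bijection from $J^\perp$ to $(ZJ)^\perp$, and $E$ is the preimage of $F$. For $x\in E$ there is $y\in J$ with $Z(x-y)=P_FZx$, and $\|x-y\|\ge\|x\|$. ∎

Finite relative entropy implies absolute continuity, so the matrices below have generic ranks almost surely.

### 4.2 The kernel of a sum

The next lemma says that one summand reveals little about the kernel of a sum, once a few directions are removed.

**Lemma 4.3.** *There are constants $a_0>0$ and $K$ with the following property. Let $A,B$ be independent $m\times n$ matrices with $\mathsf D(A)+\mathsf D(B)\le C$, and suppose $K\le b\le m-n\le g:=\lfloor a_0m\rfloor$. Split the orthogonal complement of the column space of $S=A+B$ uniformly at random into orthogonal subspaces $R$ and $F$, with $\dim F=b$. Let $\mathcal G$ be generated by $A$, $B$ and independent coins, including those used for the split.*

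*Then there are a $\mathcal G$-measurable subspace $F'\subseteq F$ of codimension at most $b/8$, and an event $G\in\mathcal G$ with $\mathbb P(G^c)\le K(C+1)/b^2$, such that*
$$\mathbb E\Big[\mathbf 1_G\,\mathsf D\big(U[F']\ \big|\ \mathcal G,\Omega,U[R\oplus(F\ominus F')]\big)\Big]\le \frac{Kb}{m}\,\mathbb E\,\mathsf D(U\mid A,\Omega) \tag{2}$$
*whenever $U$ has $m$ rows and $(A,U,\Omega)$ is independent of $B$ and the coins.*

**Proof.** Let $\mathbb P_0$ be the law under which $A,B$ are standard Gaussian. The actual law $\mathbb P$ has relative entropy at most $C$ with respect to it.

*Step 1: isolate a nearly uniform rotation.* Let $J$ be spanned by the right singular vectors of $A$ for its $2g$ smallest singular values. Put $\Lambda=(SJ^\perp)^\perp$, which has dimension $m-n+2g\le3g$. Write
$$\hat A=A[\Lambda,J],\qquad \hat S=S[\Lambda,J]=\sum_{j=1}^{2g}s_ju_jw_j^T,\qquad s_1\ge\dots\ge s_{2g},$$
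with the $w_j$ chosen as functions of $\hat S^T\hat S$. Let $\mathcal H_0$ be generated by $A$, the restriction of $B$ to $J^\perp$, the subspace $R$, the matrix $\hat S^T\hat S$, and $u_1,\dots,u_g$.

Let $G_0\in\mathcal H_0$ be the event
$$\|\hat A\|\le Kg/\sqrt m,\qquad \|\hat S\|_F\le4g .$$
Under $\mathbb P_0$, the first bound fails with probability at most $Ke^{-g^2/K}$, by (R1) and interlacing. For the second, $\hat S-\hat A$ is a standard Gaussian matrix with at most $6g^2$ entries, so its Frobenius norm exceeds $3g$ with probability at most $e^{-g^2/K}$. The first bound gives $\|\hat A\|_F\le g$ if $a_0$ is small. By (E2), $\mathbb P(G_0^c)\le K(C+1)/g^2$.

Let $V$ have as columns $u_{g+1},\dots,u_{2g}$, followed by a random orthonormal basis of $F$. These columns span an $\mathcal H_0$-measurable space of dimension $g+b$. Fix coordinates on that space, and choose the basis of $F$ uniformly subject to $V\in SO(g+b)$.

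If $\hat A$ were zero, rotation invariance would make $V$ uniform under $\mathbb P_0$ given $\mathcal H_0$. The mean $\hat A$ multiplies the Gaussian density of $\hat S$ by a constant times $e^{\langle\hat A,\hat S\rangle}$. So $V$ has conditional density proportional to $e^{\langle\Theta,V\rangle}$. The first $g$ columns of $\Theta$ are projections of the vectors $s_j\hat Aw_j$, $j>g$, and its last $b$ columns vanish. On $G_0$, for small $a_0$,
$$\|\Theta\|\le s_{g+1}\|\hat A\|\le4\sqrt g\cdot Kg/\sqrt m\le g/40 .$$

*Step 2: remove predictable directions.* Start with $F_0=F$. Stop at stage $l$ if $G_0$ fails, if $l=\lfloor b/8\rfloor$, or if, under the actual law,
$$\mathbb E[P_{F_l}\mid\mathcal H_l]\preceq(40b/g)I. \tag{3}$$
Otherwise let $e$ be a unit top eigenvector of this conditional expectation. Put $\xi_l=\|P_{F_l}e\|^2$ and $f=P_{F_l}e/\sqrt{\xi_l}$. Add $V^Te$ and $f$ to $\mathcal H_l$ to obtain $\mathcal H_{l+1}$, and set $F_{l+1}=F_l\ominus f$.

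Write $V^Te=(y_1,y_2)$, according to the two groups of columns. The new data specify $V$ exactly on the span of $(y_1,0)$ and $(0,y_2)$. Under $\mathbb P_0$, the rest of $V$ therefore has a density of the same form, with a compression of $\Theta$ and one dimension fewer in each group. In particular, (R2) applies at every stage.

Let $y$ lie in the remaining part of the second group, which has dimension $b-l$. The function $\langle e,Vy\rangle$ is $\|y\|$-Lipschitz. It has conditional mean zero, since the density is invariant under rotations of that group. Hence
$$\mathbb E_0[e^{\langle e,Vy\rangle}\mid\mathcal H_l]\le e^{5\|y\|^2/(2g)} .$$
Averaging over $y\sim N(0,(g/10)I)$ gives $\mathbb E_0[e^{g\xi_l/20}\mid\mathcal H_l]\le2^{b/2}\le e^b$.

Let $\tau$ be the stopping stage, and put $\Phi=\sum_{l<\tau}(g\xi_l/20-b)$. Then $\mathbb E_0e^\Phi\le1$. Under $\mathbb P$, each term has conditional mean greater than $b$, because (3) failed. So (E2) gives $b\,\mathbb E\tau\le C$. The event $G=G_0\cap\{\tau<\lfloor b/8\rfloor\}$ therefore has the stated probability. On $G$, the subspace $F'=F_\tau$ satisfies (3).

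*Step 3: project.* The subspaces $R$ and $F\ominus F'$, and the event $G$, are $\mathcal H_\tau$-measurable. Given $A$, the pair $(U,\Omega)$ is independent of $\mathcal G$. Condition on $\mathcal H_\tau$, $\Omega$ and $U[R\oplus(F\ominus F')]$. Then $\mathcal G$ is still independent of $U$, and $F'$ still satisfies (3) on $G$. Now (E3), followed by (E1), gives (2). ∎

### 4.3 Reducing the dimension

**Proposition 4.4.** *There is a constant $K_0$ with the following property. Let $X,Y$ be independent $m\times m$ matrices with $\mathsf D(X)+\mathsf D(Y)\le C$. Suppose $b\le m/K_0$ and $C+1\le b^2/K_0$. Then there are independent square matrices $X',Y'$, of a common order between $b/2$ and $b$, such that*
$$\mathsf D(X')+\mathsf D(Y')\le K_0(b/m)^2C,$$
$$\mathbb P(s_{\min}(X'+Y')\le\eta)\le4\,\mathbb P(s_{\min}(X+Y)\le\eta).$$

**Proof.** Let $a=\lfloor a_0m\rfloor$. Write $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, where the second blocks have $a$ columns. Put $Z=X+Y$ and $Z_i=X_i+Y_i$.

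Reveal $X_1,Y_1$, and choose $R,F$ as in Lemma 4.3. Next reveal $X_2[R]$ and $Y_2[R]$, and let $E=\ker Z_2[R]$. Lemma 4.2 shows that $Z^*=Z_2[F,E]$ is $b\times b$ and that $s_{\min}(Z)\le s_{\min}(Z^*)$.

Each item revealed, here and below, is a function of earlier information and of only one of $X,Y$. The two matrices therefore remain conditionally independent.

Apply Lemma 4.3 to $(A,B,U)=(X_1,Y_1,X_2)$ to obtain $F_X\subseteq F$. Then condition on $X_1,Y_1$ and the coins used so far, and apply it again with
$$A=X_2[R]^T,\quad B=Y_2[R]^T,\quad U=X_2[F_X]^T,\quad \Omega=X_2[F\ominus F_X].$$
Here $A$ and $B$ are $a\times(a-b)$, so the subspace $R$ of the lemma is zero and its subspace $F$ is $E$. Their conditional relative entropies have expected sum at most $C$. This application gives $E_X\subseteq E$.

Reveal $\Omega$ and $X_2[F_X,E\ominus E_X]$. The two instances of (2) compose. On the two good events, the conditional relative entropy of $X_2[F_X,E_X]$ contributes at most $K(b/m)^2C$ in expectation. The rest of $X_2[F,E]$ is known. Do the same with $X$ and $Y$ exchanged, obtaining $F_Y$ and $E_Y$.

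It remains to eliminate the exceptional directions. Put
$$J=E\ominus(E_X\cap E_Y),\qquad T=Z^*J+\big(F\ominus(F_X\cap F_Y)\big).$$
Reveal the $[F,J]$ blocks of both matrices, which determine $T$. Then reveal their $[T,E]$ blocks. Since $\dim T\le b/2$, Lemma 4.2 applied to $Z^*$ gives known subspaces $F''\subseteq F_X\cap F_Y$ and $E''\subseteq E_X\cap E_Y$ of equal dimension at least $b/2$, with
$$s_{\min}(Z)\le s_{\min}(Z_2[F'',E'']).$$
By (E1), the entropy bounds persist for $X_2[F'',E'']$ and $Y_2[F'',E'']$.

The four good events hold together with probability at least $3/4$ if $K_0$ is large. Apply Markov's inequality to the sum of the conditional relative entropies on these events, and to the conditional probability of $s_{\min}(Z)\le\eta$. Each application discards probability at most $1/4$. Fix a remaining outcome, and let $X',Y'$ have the conditional laws of the two final blocks. ∎

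**Proof of Theorem 4.1.** Put $r=e^{\sqrt{\log d}}$. While the order $m$ exceeds $r^2$, apply Proposition 4.4 with $b=\lfloor m/r\rfloor$. There are at most $\sqrt{\log d}$ steps, and each multiplies $C/m^2$ by at most $4K_0$.

For large $K$ we thus have $C/m^2\le r^{-5}$ throughout, so the proposition always applies. At the end, $C\le1/r\le10^{-3}$. It suffices to prove that the final pair satisfies $\mathbb P(s_{\min}(X+Y)\le\eta)\ge\eta/K$.

By Pinsker's inequality, the density of each matrix with respect to the Gaussian law is at least $1/2$ outside a set of Gaussian measure $0.05$.

Work under the Gaussian law. Let $v$ be a unit null vector of the first $m-1$ rows of $X+Y$. Let $x,y$ be the inner products of $v$ with the last rows of $X,Y$. Divide the real line into $\ell=\lceil K/\eta\rceil$ intervals of equal Gaussian measure, and let $\mathcal E$ be the event that $x$ and $-y$ lie in the same interval.

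Given everything except the last row of either matrix, $\mathcal E$ has probability $1/\ell$. Conditioning on $\mathcal E$ therefore preserves the individual laws of $X$, $Y$ and $x$. With conditional probability at least $0.85$, both densities are at least $1/2$ and $|x|\le2$. In that case $\|(X+Y)v\|=|x+y|\le\eta$. The actual probability of this is at least $0.85/(4\ell)$. ∎

### 4.4 Many instances at once

Call a $d\times d$ matrix $X$ *tame* if $\hat X=X/\sqrt d$ has norm at most $3$, and if all entries of $\hat X$ and all off-diagonal entries of $\hat X^T\hat X$ have modulus at most $(\log d)/\sqrt d$. By standard tail bounds, a Gaussian matrix fails to be tame with probability at most $e^{-(\log d)^2/K}$.

**Proposition 4.5.** *Let $d$ be large, and let $\mathcal R$ be a set of pairs of $d\times d$ matrices with Gaussian probability at least $0.9$. Alice holds tame matrices $X_1,\dots,X_q$, and Bob holds tame matrices $Y_1,\dots,Y_q$. Suppose a public-coin protocol flags each index $i$*

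- *with probability at most $1/4$ if $(X_i,Y_i)\in\mathcal R$;*
- *with probability at least $3/4$ if $s_{\min}(X_i+Y_i)\le d^{-2}$.*

*Suppose the flags are determined by the transcript. Then the protocol uses at least $qd^2e^{-K\sqrt{\log d}}$ bits.*

**Proof.** Majority over $O(\log d)$ runs reduces each error to $d^{-10}$. Let the repeated protocol use $\ell$ bits. Run it on independent Gaussian matrices, each owner replacing any untame matrix by zero. Let $\Pi$ be the transcript together with the public coins.

Given $\Pi$, the two players' inputs are independent. Their conditional relative entropies have expected sum equal to the mutual information between $\Pi$ and the inputs, which is at most $\ell$. By (E1), some $i$ satisfies
$$\mathbb E[\mathsf D(X_i\mid\Pi)+\mathsf D(Y_i\mid\Pi)]\le\ell/q .$$

Suppose $\ell/q$ is at most half the threshold in Theorem 4.1. That theorem then applies conditionally on $\Pi$ with probability at least $1/2$. Also, $i$ is unflagged with probability at least $0.8$. Therefore
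$$\mathbb P\big(i\text{ unflagged and }s_{\min}(X_i+Y_i)\le d^{-2}\big)\ge0.3\,d^{-2}e^{-K\sqrt{\log d}} .$$
Correctness bounds the left side by $d^{-10}+2e^{-(\log d)^2/K}$, a contradiction. ∎

## 5 Graphs that are hard to cluster

We now place many instances, on nearly $N$ nodes in total, at the second eigenvalue of one graph. Disjoint dense blocks do not suffice, because each block has a positive mode whose eigenvalue lies above the information it encodes. We attach the blocks to a graph whose second eigenvalue is isolated and has multiplicity $N^{1-o(1)}$. Its construction uses the classical subspace polynomials [21, Section 3.4].

### 5.1 The background graph

Let $k$ be large, let $Q=2^{k^2}$, and let $\mathbb F$ be the field with $Q$ elements. The main nodes are the $n=2Q^k$ pairs $(u,e)\in\mathbb F^k\times\mathbb F_2$. We shall have $N=n+4$, so $Q=\exp(\Theta(\log^{2/3}N))$.

Call a vector *even* or *odd* according to its behavior under $e\mapsto e+1$. Identify either kind with its values at $e=0$.

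**Proposition 5.1.** *Put $\mu=Q2^k-2Q+1$. There are a loopless weight matrix $W_0$ on the main nodes, regular of degree $(Q-1)^2$, and a set $\mathcal I\subset\mathbb F^k$ of size $Q^{k-1}/4$, such that:*

*(i) $W_0\preceq\mu I$ on odd vectors, and $W_0\preceq(\mu-2Q)I$ on even vectors orthogonal to $\mathbf 1$;*

*(ii) every unit vector on $\mathcal I$ extends to an odd vector $\phi$ with $W_0\phi=\mu\phi$ and $\|\phi\|^2\le4Q$.*

**Proof.** Take the Cayley graph with the following generators, counted with multiplicity:
$$\big(yx,\,yx^2,\,yx^4,\dots,yx^{2^{k-1}};\ \mathrm{Tr}(yx^{2^k})\big),\qquad x,y\in\mathbb F\setminus\{0\}.$$
None is zero. Characters correspond to polynomials
$$f(x)=\sum_{j<k}a_jx^{2^j}+a_kx^{2^k},\qquad a_0,\dots,a_{k-1}\in\mathbb F,\quad a_k\in\mathbb F_2 .$$
A character is odd exactly when $a_k=1$. Its eigenvalue is
$$\sum_{x,y\ne0}(-1)^{\mathrm{Tr}(yf(x))}=Q\,|\ker f|-2Q+1 .$$

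For $f\ne0$, the kernel is an $\mathbb F_2$-subspace of size at most $\deg f$. Its size is $2^k$ exactly when $f=\prod_{z\in V}(x-z)$ for a $k$-dimensional subspace $V$, and such a character is odd. Otherwise its size is at most $2^{k-1}$. This proves (i).

There are at least $2^{k(k^2-k)}=Q^{k-1}$ such subspaces. So the projection $\Gamma$ onto the $\mu$-eigenspace, acting on $\mathbb R^{Q^k}$, has rank at least $Q^{k-1}$.

By restricted invertibility [22], a projection of rank $p$ on $\mathbb R^m$ has a principal submatrix of order $\lfloor p/4\rfloor$ with least eigenvalue at least $p/(4m)$. Choose $\mathcal I$ with $\Gamma_{\mathcal I\mathcal I}\succeq I/(4Q)$. Then $\phi=\Gamma_{\cdot\,\mathcal I}\Gamma_{\mathcal I\mathcal I}^{-1}z$ is the required extension of a unit vector $z$. ∎

### 5.2 Encoding the inputs

Let $d$ be a power of two with $Q\le d\le Q^{k-1}/16$. Divide $\mathbb F^k$ into cells of size $4d$, so that $\mathcal I$ is a union of $q=Q^{k-1}/(16d)$ cells. Give half of every cell to Alice and half to Bob, and fix a matching between the halves.

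On the $i$-th cell of $\mathcal I$, use coordinates $(x,y)$ for Alice and matching coordinates $(x',y')$ for Bob. Let $H_i$ be the matrix of the quadratic form
$$\|\hat X_ix-y\|^2+\|\hat Y_ix'+y'\|^2+\|x-x'\|^2+\|y-y'\|^2. \tag{4}$$
Let $H$ be the direct sum of the $H_i$, extended by zero to the other cells. For tame inputs, $0\preceq H\preceq12I$.

If $s_{\min}(X_i+Y_i)\le d^{-2}$, the choice $x'=x$, $y'=y=\hat X_ix$ shows that $\lambda_{\min}(H_i)\le d^{-5}$.

Let $\mathcal R$ be the set of pairs for which $H_i$ is invertible and every diagonal entry of $H_i^{-1}$ is at most $d\log^2d$.

**Lemma 5.2.** *The set $\mathcal R$ has Gaussian probability $1-o(1)$.*

**Proof.** Let $Z=X+Y$, and let $g$ be an independent standard Gaussian vector. Then $\|Z^{-1}g\|$ has the law of $\|g\|/|N(0,2)|$. Given $Z$, it is at least $\|Z^{-1}\|_F/2$ with constant probability. Hence $\|Z^{-1}\|_F^2\le d\sqrt{\log d}$ with probability $1-o(1)$.

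The four residuals $r_1,\dots,r_4$ in (4) satisfy $(\hat X+\hat Y)x=r_1+r_2+r_4+\hat Yr_3$. Together with $x$, they determine $y,x',y'$ through bounded maps. So $\operatorname{tr}H_i^{-1}\le Kd(\|Z^{-1}\|_F^2+1)$ for tame inputs.

Apply a common uniformly random rotation to both matrices on the left, and another on the right. This preserves their law. Each diagonal entry of $H_i^{-1}$ becomes $\theta^TB\theta$, where $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and $B$ is a diagonal block of the original $H_i^{-1}$. This exceeds $K(\log d)\operatorname{tr}B/d$ with probability at most $d^{-2}$. A union bound finishes the proof. ∎

Put $\alpha=1/(4\sqrt d\log d)$ and $h_u=\alpha H_{uu}$. Define a symmetric matrix $B$ on $\mathbb F^k$ as follows. Within each half-cell, set
$$B_{uu}=h_u,\qquad B_{uv}=w-\frac{h_u+h_v}{2d-2}\quad(u\ne v).$$
The row sums within the half-cell are equal. Choose $w$ to make them $1$. Set $B_{uv}=\alpha$ on matched pairs, and zero elsewhere.

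The off-diagonal entries within a half-cell are at least $1/(4d)$, so tameness gives $B_{uv}\ge\alpha|H_{uv}|$ for all $u,v$. Therefore
$$W_1\big((u,e),(v,e')\big)=\tfrac12\big(B_{uv}-(-1)^{e+e'}\alpha H_{uv}\big)$$
is nonnegative, loopless and regular of degree $1+\alpha$. It acts as $B$ on even vectors and as $-\alpha H$ on odd vectors.

Thus $W_0+W_1$ is regular of degree $\Delta=(Q-1)^2+1+\alpha$. By Proposition 5.1(i), it is at most $\mu I$ on $\mathbf 1^\perp$.

### 5.3 Reading the answers from the cut

Set
$$\gamma=\frac{\alpha}{d^2Q^4},\qquad \vartheta=\frac1{\gamma\sqrt d\,Q^{3/2}},\qquad \nu=\frac{\mu+2\gamma}{2\Delta}=o(1).$$
Let $g$ be a public odd vector with independent standard Gaussian coordinates. We may assume $\|g\|_\infty\le N$, which fails with probability $o(1)$. Let $t=N^{-c_1}$ for a large constant $c_1$.

Add four hubs $j$, two with $s_j=1$ and two with $s_j=-1$. Join hub $j$ to every main node $z$ with weight
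$$\Delta/4+ts_j(g_z+\Delta\vartheta).$$
Join the two hubs of sign $s$ with weight $w_*-tsn\Delta\vartheta$, where $w_*/(w_*+n\Delta/4)=\nu$. These weights are positive. Every main node has degree $2\Delta$, and every hub has degree $w_*+n\Delta/4$.

At $t=0$, the spectrum of $D^{-1}W$ consists of:

- the eigenvalue $1$;
- the eigenvalue $\nu$, with eigenvector $s$ supported on the hubs;
- the eigenvalues $\nu-\frac12$, $-\nu$ and $-\nu$;
- eigenvalues on the main nodes, all at most $\mu/(2\Delta)$.

For large $c_1$, the perturbed second eigenvalue $\nu'$ therefore satisfies $2\Delta\nu'=\mu+\gamma'$ with $\gamma\le\gamma'\le3\gamma$. Its eigenvector $v$, suitably scaled, is within $o(1)$ of $s$. Moreover,
$$\lambda_2=1-o(1),\qquad \frac{\lambda_3-\lambda_2}{\lambda_3}\ge\frac{\gamma}{4\Delta}\ge2d^{-5/2}Q^{-7}. \tag{5}$$

**Proposition 5.3.** *For tame inputs, each of the following holds with probability at least $0.98$ over $g$.*

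*(i) If $(X_i,Y_i)\in\mathcal R$, then $v_{(u,0)}$ and $v_{(u,1)}$ have the same sign for every $u$ in cell $i$.*

*(ii) If $s_{\min}(X_i+Y_i)\le d^{-2}$, they have opposite signs for some $u$ in cell $i$.*

*In both cases the entries concerned have modulus at least $t$.*

**Proof.** Let $S=\sum_js_jv_j=4+o(1)$, and let $\bar v$ be the mean of $v$ over the main nodes. On those nodes, the eigenvalue equation reads
$$\big((\mu+\gamma')I-W_0-W_1\big)v=\frac\Delta4\Big(\sum_jv_j\Big)\mathbf 1+tS(g+\Delta\vartheta\mathbf 1).$$
Degree-weighted orthogonality to $\mathbf 1$ gives $\frac\Delta4\sum_jv_j=-2\Delta(1-\nu)\bar v$. Averaging the equation then gives $(1+2\nu'-2\nu)\bar v=tS\vartheta$. Projecting it onto $\mathbf 1^\perp$, we obtain
$$v_{(u,e)}=tS\big[(1+o(1))\vartheta+(-1)^e(Gg)_u\big], \tag{6}$$
where $G=((\mu+\gamma')I-W_0+\alpha H)^{-1}$ acts on odd vectors. Note that $0\prec G\preceq(\gamma I+\alpha H)^{-1}$.

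In case (i), for $u$ in cell $i$, the Gaussian variable $(Gg)_u$ has variance
$$(G^2)_{uu}\le\frac{G_{uu}}\gamma\le\frac{d\log^2d}{\alpha\gamma}=\frac{\vartheta^2\log^2d}{Q}.$$
Since $Q$ exceeds every fixed power of $\log d$, all $4d$ of these variables have modulus at most $\vartheta/2$ with probability $1-o(1)$.

In case (ii), take a unit vector $z$ on cell $i$ with $z^THz\le d^{-5}$. Extend it by zero to $\mathcal I$, and then to $\phi$ by Proposition 5.1(ii). Since $H$ is supported on $\mathcal I$ and $d\ge Q$,
$$\|Gz\|\ge z^TGz\ge\frac{\langle z,\phi\rangle^2}{\phi^TG^{-1}\phi}\ge\frac1{12Q\gamma+\alpha d^{-5}}\ge\frac1{13Q\gamma}.$$
With probability at least $0.99$ we have $|\langle z,Gg\rangle|\ge0.01\|Gz\|$. Some $u$ in the cell then satisfies
$$|(Gg)_u|\ge\frac1{2600\,Q\gamma\sqrt d}\ge2\vartheta .$$
Both conclusions follow from (6), since $\vartheta\ge1$. ∎

**Proof of Theorem 1.1(b).** Let $d$ be the largest power of two not exceeding $\min\{Q^{k-1}/16,\,(\delta Q^7)^{-2/5}\}$. If this minimum is below $Q$, the claimed bound is zero for large $K$. So assume $d\ge Q$.

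Assign the hubs to Alice. Round all weights up to multiples of $N^{-c_2}$, and give this least weight to every missing edge within either player's node set. For $c_2$ large compared with $c_1$, eigenvector perturbation and (5) show that $v$ changes by $o(t)$ and that the relative gap stays at least $\delta$. After scaling to integers, this is an instance of $\mathrm{Cut}(N,\delta)$ when $c$ is large.

The two sides are cliques joined by a matching of size $n/2$, so the edge connectivity is at least $N/3$. Only $O(NQ^2)$ edges cross between the sides, and their weights are public. All other weights at a node are known to its owner.

Alice and Bob can therefore simulate a $T$-round algorithm, in either model, with $O(TNQ^2\log N)$ bits. They exchange the output signs and flag cell $i$ if it contains some $u$ whose two nodes have different signs. By Proposition 5.3 and Lemma 5.2, this protocol satisfies Proposition 4.5. Hence
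$$K(T+1)NQ^2\log N\ \ge\ qd^2e^{-K\sqrt{\log d}}\ \ge\ \frac{dN}{40Q}\,e^{-K\sqrt{\log d}} .$$
It follows that $T+1\ge d/Q^4$ for large $k$. Since $d\ge\min\{N,\delta^{-2/5}\}/Q^3$, the theorem follows. ∎

**Remark 5.4.** The same proofs apply to two machines that each store the rows of $W$ for some of the nodes. Their worst-case communication is $N\min\{N,\delta^{-2/5}\}$ bits up to a factor $N^{o(1)}$, for the above values of $N$ and $\delta\le Q^{-10}$.

## 6 Conclusions

For spectral bisection over a broadcast channel, and for nearest-neighbor communication on graphs of edge connectivity at least $N/3$, the optimal exponent of the inverse relative gap is $2/5$. A wave with a sparsified mass matrix attains it. No choice of messages or local processing improves it, even when the relaxation time is constant.

The two bounds differ by a factor $\exp(O(\log^{2/3}N))$. The algorithm also uses more local memory than that of [1], since every node stores the sparsifier. We have not determined the complexity of nearest-neighbor algorithms on graphs of low connectivity, where propagation delay competes with bandwidth.
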